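# Moderation without Optimism: Stable Mixed Equilibria of Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum games, Multiplicative Weights Updates (MWU) expands volume in the dual space and is driven to extreme play, while Optimistic MWU (OMWU) contracts volume and converges. Cheung and Piliouras showed that the two signs are exchanged in coordination games. There, however, contraction does not make any mixed equilibrium asymptotically stable for MWU. We ask whether there are games in which MWU is the algorithm that mixes stably, and OMWU is the one that does not. There are.

1. **Stable mixing.** In an explicit 24-player game, a fully-mixed Nash equilibrium is asymptotically stable under MWU, and unstable under OMWU, for *every* step-size. The same game works for every smooth, strongly convex regularizer. So the principle that only strict equilibria are asymptotically stable, which is a theorem in continuous time and under noisy feedback, is false for the deterministic algorithm. No two-person or polymatrix game can serve as an example.
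2. **Avoidability.** In an explicit three-player polymatrix game, for every step-size at most 1, MWU stays away from the boundary from *every* fully-mixed starting point. From an open set of starting points, OMWU spends all but a vanishing fraction of its time near pure profiles.

## 1 Introduction

A central message of the theory of learning in games is that mixed equilibria are unstable. The reason is volume. Replicator dynamics, the continuous-time limit of MWU, preserves volume in the dual space of cumulative payoffs [7], so it cannot shrink a neighbourhood of an interior point to that point [12]. Flokas et al. [8, Theorem 1] proved the same for all continuous-time Follow-the-Regularized-Leader (FTRL) dynamics in all finite games. Giannou et al. [9, Theorem 2] proved instability in discrete time, provided that the payoff feedback carries non-degenerate noise.

These theorems leave out the plain algorithm, with exact feedback and a constant step-size. In the familiar cases, discretization only adds instability. In zero-sum games MWU moves away from interior equilibria [2] and expands volume [3], and expansion also occurs in many general-sum and multi-player games [5]. Optimism is the standard remedy [6]. For two-person games, Hadiji and Sachs [10] give a spectral test for the stability of OMWU, which leaves aside the case of spectral radius one.

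Cheung and Piliouras [4] found that the remedy has a price. In coordination games it is MWU that contracts volume and OMWU that expands it. They drew two consequences from expansion: *unavoidability* of bad states, and *extremism* of play. Their work suggests a question about the other sign.

> *Can volume contraction ever do for MWU what it does for OMWU, and make mixed play stable?*

**Our Contributions, and Roadmap for This Paper.** We answer yes, in a local and in a global sense; see Figure 1. Section 2 gives the background. Section 3 constructs a game with an asymptotically stable fully-mixed equilibrium, and Sections 4 and 5 analyze it. Section 6 treats the global question and can be read on its own. The appendix proves one standard lemma.

| | Zero-sum game with a unique, fully-mixed equilibrium | Game of Theorem 2 | Game of Theorem 8 |
|---|---|---|---|
| MWU | tends to the boundary [2] | converges locally to a fully-mixed equilibrium | stays away from the boundary |
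| OMWU | converges [6] | that equilibrium is unstable | extremism |

*Figure 1: The two algorithms can exchange their long-run behaviors.*

**Stable Mixing (Sections 3–5).** To our knowledge, Theorem 2 is the first example of an asymptotically stable mixed equilibrium of MWU in a finite normal-form game. Stability is known in single-population models [1], but there a learner's payoff vector depends on her own strategy, so the volume obstruction is absent.

The construction has two ingredients. The first is a planar oscillator whose orbits are so far from convex that tangent steps lead inward on average. The second is a way to realize this oscillator by teams of players who gradually synchronize. Synchronization contracts some directions, so by conservation of volume it must expand others. We make this expansion of higher order than the contraction caused by discretization. In short:

> *The discretization error is what stabilizes the equilibrium.*

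The game is degenerate, and Proposition 1 shows that every example must be. An approximate form of convergence survives perturbation of the payoffs (Corollary 3). Three tools in the proof are classical: averaging the error of a numerical method [11], polarization of polynomials, and semidefinite Lyapunov functions [13].

**Avoidability (Section 6).** The unavoidability theorem of [4] says that a dense set of trajectories escapes from any region where volume expands uniformly. Theorem 8 describes the opposite situation. Two players play Matching Pennies, and a third has a coordination-type interaction with each of them. Then no fully-mixed MWU trajectory approaches the boundary, while optimism produces extremism.

## 2 Preliminary

### 2.1 Games

In our examples, each player $\nu$ chooses an action $\sigma_\nu\in\{-1,+1\}$. A mixed strategy is identified with its mean $x_\nu\in[-1,1]$, so $x=0$ is the uniform profile. The payoff of player $\nu$ is $\sigma_\nu f_\nu(\sigma)$, where $f_\nu$ is a multilinear polynomial that does not involve $\sigma_\nu$. Every such family $f=(f_\nu)$ defines a finite game. Against a mixed profile $x$, the two actions of player $\nu$ earn $\pm f_\nu(x)$. Hence a fully-mixed $x$ is a Nash equilibrium exactly when $f(x)=0$.

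A game is *polymatrix* if each payoff is a sum of payoffs from two-person games. As in [4], the *extremal domain with threshold $\delta$* is the set of profiles at which every player has an action of probability at least $1-\delta$.

### 2.2 Update Rules in the Dual Space

Let $\mathsf R:[-1,1]\to\mathbb R$ be continuous and strictly convex, and smooth near $0$ with $\mathsf R''(0)>0$. We call such a regularizer *admissible*. It converts a dual variable $r_\nu$ to the strategy
$$x_\nu=\psi(r_\nu):=\arg\max_{y\in[-1,1]}\{r_\nu y-\mathsf R(y)\}.$$
FTRL with step-size $\epsilon>0$, and its optimistic version, are
$$r^{t+1}=r^t+\epsilon f(x^t),\tag{1}$$
$$r^{t+1}=r^t+\epsilon\,[\,2f(x^t)-f(x^{t-1})\,]\quad(t\ge1),\qquad r^1=r^0.\tag{2}$$
All players use the same regularizer and step-size. The entropic regularizer gives $\psi=\tanh$, and then (1) and (2) are the MWU and OMWU rules of [4]. The quadratic regularizer gives gradient ascent. To treat both rules at once, we put $\theta=0$ for (1) and $\theta=1$ for (2).

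Near $\mathsf R'(0)$, the map $\psi$ is the inverse of $\mathsf R'$. After an affine change of $r$, which only rescales $\epsilon$, we may assume that $\psi$ is smooth near $0$ and $\psi(r)=r+O(r^2)$.

### 2.3 Stability and the Jacobian

An equilibrium is *stable* if, for each of its neighbourhoods, all trajectories that start close enough stay in that neighbourhood. Otherwise it is *unstable*. It is *asymptotically stable* if it is stable and attracts all nearby starting points. For a continuous map, this attraction is uniform on compact subsets of the basin.

**Proposition 1.** *In any finite game, if a fully-mixed equilibrium is stable under MWU for some step-size, then the Jacobian of the dual vector field at the equilibrium is nilpotent. In a two-person or polymatrix game, no fully-mixed equilibrium is asymptotically stable under MWU.*

**Proof:** Use as dual coordinates each player's log-odds against one reference action. MWU is then $r\mapsto r+\epsilon F(r)$. A player's components of $F$ do not depend on her own coordinates, so the Jacobian $J$ has trace zero. Stability requires $|1+\epsilon\lambda|\le1$ for each eigenvalue $\lambda$ of $J$, that is, $\operatorname{Re}\lambda\le-\epsilon|\lambda|^2/2$. Summing over the eigenvalues shows that all of them vanish.

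In a polymatrix game, $F$ is an affine function of the mixed profile, and log-odds are smooth coordinates on the interior. As $J$ is singular, $F$ vanishes on a segment of profiles through the equilibrium. So the equilibrium does not attract a neighbourhood. ∎

## 3 A Stable Fully-Mixed Equilibrium

**Theorem 2.** *There is a game with 24 players, each having two actions, in which the uniform profile is a Nash equilibrium with the following property. For every admissible regularizer and every $\epsilon>0$, it is asymptotically stable under (1) and unstable under (2).*

Since all step-sizes are covered, the payoffs may be rescaled to lie in $[-1,1]$. The basin of attraction depends on $\epsilon$ and on the regularizer, but the game does not.

**Corollary 3.** *Fix the regularizer and $\epsilon$. There is a neighbourhood $\mathcal K$ of $r=0$ such that for every $\delta>0$, and in every game sufficiently close to that of Theorem 2, all trajectories of (1) from $\mathcal K$ eventually remain within distance $\delta$ of $0$.*

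**Proof:** Let $\mathcal K$ be a closed ball around $0$ in the basin. We may assume that $\delta$ is less than its radius. Choose $T\ge1$ such that $|r^t|<\delta/2$ for all $t\ge T$ and $r^0\in\mathcal K$. In nearby games, continuity gives $|r^t|<\delta$ for $T\le t<2T$. In particular $r^T\in\mathcal K$, so the argument repeats. ∎

### 3.1 The Game

Indices $i$ are taken modulo 3. For $y\in\mathbb R^3$, let
$$(w_1,w_2,w_3)=(8,\ 8,\ -1+10^{-4}),\qquad g(y)=y_1^6+y_2^6+y_3^6.$$
Define a vector field $X=P+Y$ by
$$P_i(y)=w_{i+2}\,y_{i+2}^3-w_{i+1}\,y_{i+1}^3,\qquad Y_i(y)=g(y)\,(3y_i-2y_{i+1}-2y_{i+2}).$$
Then
$$\sum_iP_i=0,\qquad \sum_iw_iy_i^3P_i=0,\qquad \sum_iY_i=-g(y)\,(y_1+y_2+y_3).\tag{3}$$
Also, the inequality $6|a^5b|\le5a^6+b^6$ gives
$$\frac{\partial X_i}{\partial y_i}=3g+18y_i^6-12y_i^5(y_{i+1}+y_{i+2})\ \ge\ g(y).\tag{4}$$

The field $X$ does not define a game, because $X_i$ depends on $y_i$ and is not multilinear. So we replace each variable $y_i$ by a *team* of eight players $(i,1),\dots,(i,8)$.

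For player $(i,a)$, expand $X_i$ into monomials. Replace each power $y_l^k$ by the average of all products of $k$ distinct variables of team $l$, never using her own variable $x_{i,a}$. This is possible because $k\le7$. Call the result $\widetilde X_{i,a}(x)$. The game is
$$f_{i,a}(x)=\widetilde X_{i,a}(x)+(Lx)_{i,a},\qquad (Lx)_{i,a}=(x_{i-1,1}-x_{i-1,2})+\begin{cases}x_{i,a+1}-x_{i,8},&a\le7,\\0,&a=8.\end{cases}\tag{5}$$
Each $f_{i,a}$ is multilinear and does not involve $x_{i,a}$, and $f(0)=0$.

Let $M_0\cong\mathbb R^3$ be the subspace on which teammates have equal coordinates. On $M_0$ we have $Lx=0$ and $f_{i,a}=X_i$. So $M_0$ is invariant under both rules, and on it they reduce to (1) and (2) with $X$ in place of $f$. Section 4 studies this *three-team system*. Section 5 passes from $M_0$ to the whole space.

## 4 Volume Analysis of the Three-Team System

**Proposition 4.** *In the three-team system, for every admissible regularizer and every $\epsilon>0$, the origin is asymptotically stable under (1) and unstable under (2).*

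### 4.1 An Oscillator that Loses Area

Let $\Pi$ be the plane $r_1+r_2+r_3=0$, and put
$$H(r)=\tfrac14\sum_iw_ir_i^4,\qquad Q(r)=P(r)^{\mathsf T}\,\nabla^2H(r)\,P(r).$$
By (3), the flow of $P$ preserves both $\Pi$ and $H$. An Euler step changes $H$ by $\epsilon^2Q/2$ to leading order. The key lemma says that $Q$ is negative on average along each orbit.

**Lemma 5.** *$H$ is positive on $\Pi\setminus\{0\}$. There are $\kappa>0$ and a $C^2$ function $U$ on $\Pi$, positively homogeneous of degree 6, such that $P\cdot\nabla U=Q+\kappa H^2$ on $\Pi$.*

**Proof:** Write the points of $\Pi$ as $(10\xi+\eta,\ 10\xi-\eta,\ -20\xi)$. In these coordinates,
$$H=4(\xi^4+600\,\xi^2\eta^2+\eta^4),$$
and the flow of $P$ is $(\dot\xi,\dot\eta)=(H_\eta,-H_\xi)/20$. In polar coordinates $(\rho,\varphi)$ we have $H=4N^4$, where
$$N=\rho\,n(\varphi),\qquad n(\varphi)=(1+\lambda\sin^22\varphi)^{1/4},\qquad\lambda=149.5.$$
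The angular speed is $|\dot\varphi|=H_\rho/(20\rho)=4N^3n/(5\rho)>0$. So every level curve of $H$ is a periodic orbit.

The Hessian of $N$ is $(n+n'')/\rho$ times the projection on the angular direction. As $P\cdot\nabla N=0$, we get $Q=16N^3(n+n'')\,\rho\,\dot\varphi^2$. Over one period,
$$\oint Q\,dt=\frac{64}{5}N^6\int_0^{2\pi}(n^2-n'^2)\,d\varphi=\frac{256}{5}N^6I,$$
where, with $h(\alpha)=1+\lambda\sin^2\alpha$,
$$I=\int_0^{\pi/2}\left(h^{1/2}-\lambda^2\sin^2\alpha\cos^2\alpha\;h^{-3/2}\right)d\alpha.$$
We have $(h^{-1/2})'=-\lambda\sin\alpha\cos\alpha\,h^{-3/2}$ and $\lambda\cos2\alpha=\lambda+2-2h$. Integration by parts therefore gives
$$I=3\int_0^{\pi/2}h^{1/2}\,d\alpha-(\lambda+2)\int_0^{\pi/2}h^{-1/2}\,d\alpha.$$
The first integral is at most $\pi/2+\sqrt\lambda$. The second is at least $\int_0^{\pi/2}(1+\lambda\alpha^2)^{-1/2}d\alpha\ge\lambda^{-1/2}\ln(\pi\sqrt\lambda)$. Since $\sqrt\lambda>12$ and $\ln(12\pi)>3.6$,
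$$I\le\frac{3\pi}2-\sqrt\lambda\,\big(\ln(\pi\sqrt\lambda)-3\big)<4.8-7.2<0.$$

Let $-\kappa<0$ be the time average of $Q$ on the orbit $\{H=1\}$. On this orbit, let $U$ be the time integral of $Q+\kappa$ from a base point. It is smooth and single-valued. Extend it homogeneously with degree 6. The required identity holds on $\{H=1\}$, and both of its sides are homogeneous of degree 8. ∎

The lemma is a statement about volume. In the coordinates $(\xi,\eta)$, an Euler step of $P$ has Jacobian determinant $1+\epsilon^2\det(\nabla^2H)/400$. By Green's formula, $\oint Q\,dt$ is one tenth of the integral of $\det\nabla^2H$ over the region enclosed by the orbit. So each such region loses area in total.

### 4.2 Proof of Proposition 4

Let $F(r)=X(\psi(r))$, with $\psi$ applied to each coordinate. Near $0$, $F$ is smooth and $F=P+O(|r|^4)$. Let $s=r_1+r_2+r_3$, and let $z$ be the orthogonal projection of $r$ on $\Pi$. We write $\Delta$ for the change during one step. Implied constants may depend on $\epsilon$ and $\psi$.

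**Step 1: the form of a step.** We claim that while a trajectory remains in a small ball around $0$,
$$\Delta r=\epsilon F+\theta\epsilon^2(DF)F+O(|r|^7),\qquad \Delta s=-\epsilon\,g(r)\,s+O(|r|^8).\tag{6}$$
For (1), this is immediate from (3). For (2), we prove it for $t\ge2$.

If $|r^{t-1}|\le2|r^t|$, then $r^{t+1}-r^t=O(|r^t|^3)$, and hence $|r^t|\le2|r^{t+1}|$. As $r^1=r^0$, these bounds hold for all $t\ge1$. It follows that $F(r^t)-F(r^{t-1})=O(|r^t|^5)$. Thus for $t\ge2$ we have $r^t-r^{t-1}=\epsilon F(r^t)+O(|r^t|^5)$, and so
$$F(r^t)-F(r^{t-1})=\epsilon\,DF(r^t)F(r^t)+O(|r^t|^7).$$
This gives the first formula. By (3), $\sum_iF_i=-g(r)s+O(|r|^8)$. This function vanishes to order 7, so its values at $r^{t-1}$ and $r^t$ differ by $O(|r^t|^9)$. This gives the second formula.

**Step 2: the energy.** Let
$$E(r)=\sum_iw_i\int_0^{r_i}\psi(\tau)^3\,d\tau=H(r)+O(|r|^5).$$
By (3), $\nabla E\cdot F=\nabla E\cdot Y(\psi(r))$, which vanishes to order 10. Differentiating along $F$ gives
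$$\nabla E\cdot(DF)F=-F^{\mathsf T}(\nabla^2E)F+O(|r|^{12}).$$
So Taylor's formula and (6) yield
$$\Delta E=(\tfrac12-\theta)\,\epsilon^2Q(r)+O(|r|^9).$$
Next, $Q(r)=Q(z)+O(|s||r|^7)$ and $\Delta z=\epsilon P(z)+O(|s||r|^2+|r|^4)$. By Lemma 5,
$$\Delta U(z)=\epsilon\,[\,Q(z)+\kappa H(z)^2\,]+O(|s||r|^7+|r|^9).$$
Therefore the corrected energy $V(r)=E(r)-(\frac12-\theta)\,\epsilon\,U(z)$ satisfies
$$\Delta V=-(\tfrac12-\theta)\,\epsilon^2\kappa H(z)^2+O(|s||r|^7+|r|^9).\tag{7}$$

**Step 3: a monotone function.** Put $W=V+(1-2\theta)Ks^2$, with $K\ge2$. By (6), $\Delta(s^2)=-2\epsilon g(r)s^2+O(|r|^9)$. Together with (7), this gives
$$-(1-2\theta)\,\Delta W\ \ge\ \Big[\tfrac12\epsilon^2\kappa H(z)^2-C|s||r|^7+2K\epsilon\,g(r)s^2\Big]-C_K|r|^9,$$
where $C$ does not depend on $K$.

The bracket is homogeneous of degree 8. On the unit sphere, the sum of its first two terms is positive near $\{s=0\}$. On the rest of the sphere, the third term dominates once $K$ is large. Fix such a $K$. Then in a small ball,
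$$-(1-2\theta)\,\Delta W\ge c\,|r|^8\qquad\text{for some }c>0.\tag{8}$$

**Step 4: conclusion.** Let $\theta=0$. Since $H(r)=H(z)+O(|s||r|^3)$, near $0$ we have
$$W\ge H(z)+(K-1)s^2-O(|r|^5)\ge c'|r|^4.$$
By (8), $W$ is a strict Lyapunov function. So the origin is asymptotically stable.

Let $\theta=1$, and take any sufficiently small $r^0\in\Pi\setminus\{0\}$. Then $r^2=r^0+O(|r^0|^3)$, and its coordinate sum is $O(|r^0|^7)$. Hence $W(r^2)=H(r^0)+O(|r^0|^5)>0$. Suppose the trajectory stays in the ball where (8) holds. Then $W$ increases, which keeps $r^t$ bounded away from $0$. So (8) forces $W\to\infty$, a contradiction. ∎

## 5 Synchronization of the Teams

For $1\le a\le7$, define the disagreements
$$d_{i,a}=r_{i,a}-r_{i,a+1},\qquad e_{i,a}=x_{i,a}-x_{i,a+1},$$
and put $e_{i,8}=0$. The mean value theorem gives $e_{i,a}=d_{i,a}\,(1+O(|r|))$.

The polynomial $\widetilde X_{i,a+1}$ is obtained from $\widetilde X_{i,a}$ by substituting $x_{i,a}$ for $x_{i,a+1}$. By multilinearity,
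$$\widetilde X_{i,a}-\widetilde X_{i,a+1}=-G_{i,a}\,e_{i,a},\qquad\text{where }G_{i,a}=\partial\widetilde X_{i,a}/\partial x_{i,a+1}.$$
So by (5), under rule (1) we have exactly
$$\Delta d_{i,a}=\epsilon\,e_{i,a+1}-\epsilon\,G_{i,a}(x)\,e_{i,a}.\tag{9}$$
Since $P_i$ does not involve $y_i$, the polynomial $G_{i,a}$ is homogeneous of degree 6. Since $\widetilde X_{i,a}$ is symmetric in the seven teammates, (4) gives
$$G_{i,a}=\tfrac17\,\partial X_i/\partial y_i>0\qquad\text{on }M_0\setminus\{0\}.\tag{10}$$

Away from $M_0$, the damping rate $G_{i,a}$ can be negative. This cannot be helped, because a nonzero multilinear polynomial that vanishes at $0$ must change sign. The linear term $L$ is there to make the rate positive on average over time.

**Lemma 6.** *There is an integer $T\ge1$, depending on $\epsilon$, such that for all $i,a$ and all $r\neq0$,*
$$\sum_{t=0}^{T-1}G_{i,a}\big((I+\epsilon L)^tr\big)>0.$$

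**Proof:** Use the $d_{i,a}$ and the $r_{i,8}$ as coordinates. In team $i$, the vector $Lr$ has disagreements $(d_{i,2},\dots,d_{i,7},0)$ and eighth coordinate $d_{i-1,1}$. Hence $L^8=0$ and $\ker L=M_0$.

Suppose the lemma fails. Then for one fixed $G=G_{i,a}$ and arbitrarily large $T$, some $r_T\ne0$ makes the sum non-positive. As $L^8=0$, we can write $(I+\epsilon L)^tr_T=\pi_T(t/T)$, where $\pi_T$ is a vector-valued polynomial of degree at most 7. Rescale $r_T$ so that $\max_{[0,1]}|\pi_T|=1$. Along a subsequence, the coefficients of $\pi_T$ converge to those of a polynomial $\pi\ne0$.

The polynomial identity $\epsilon L\pi_T(\tau)=\pi_T(\tau+1/T)-\pi_T(\tau)$ gives $L\pi=0$ in the limit. Thus $\pi$ takes values in $M_0$. By (10),
$$\frac1T\sum_{t<T}G\big(\pi_T(t/T)\big)\longrightarrow\int_0^1G(\pi(\tau))\,d\tau>0,$$
a contradiction. ∎

We also need the following known principle; see [13]. The appendix contains a proof.

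**Lemma 7.** *Let $\Psi$ be a continuous map of a Euclidean space with $\Psi(0)=0$. Let $M$ be an invariant subspace within which $0$ is asymptotically stable. Let $D\ge0$ be a continuous function that vanishes exactly on $M$. If $D(\Psi(r))<D(r)$ for all $r\notin M$ near $0$, then $0$ is asymptotically stable.*

### 5.1 Proof of Theorem 2

Instability under (2) follows from Proposition 4, because $M_0$ is invariant.

Let $\Psi$ be the map (1). For $0\le j\le7$, put
$$M_j=\{r:\ d_{i,a}=0\text{ for all }i\text{ and all }a>j\}.$$
These subspaces increase from $M_0$ to $M_7=\mathbb R^{24}$, and by (9) each is invariant. We show by induction on $j$ that $0$ is asymptotically stable within $M_j$. The case $j=0$ is Proposition 4.

Let $j\ge1$. On $M_j$ we have $e_{i,j+1}=0$. So by (9), one step multiplies $d_{i,j}$ by $1-\epsilon G_{i,j}(r)+O(|r|^7)$. Take $T$ from Lemma 6. For $t\le T$ we have $\Psi^t(r)=(I+\epsilon L)^tr+O(|r|^2)$. Hence $T$ steps multiply $d_{i,j}$ by
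$$1-\epsilon\sum_{t<T}G_{i,j}\big((I+\epsilon L)^tr\big)+O(|r|^7).$$
By Lemma 6 and homogeneity, the sum is at least $c|r|^6$ for some $c>0$. So the multiplier lies in $(0,1)$ for all small $r\neq0$.

Now apply Lemma 7 to $\Psi^T$ on $M_j$, with $M=M_{j-1}$ and $D=\sum_i|d_{i,j}|$. It shows that $0$ is asymptotically stable within $M_j$ for $\Psi^T$. By continuity, the same holds for $\Psi$. ∎

We do not know the least number of players for which Theorem 2 holds. By Proposition 1 it is at least three.

## 6 Avoidability for MWU and Extremism of OMWU

In this section $\psi=\tanh$. Consider the three-player game
$$f_1=-\tfrac12x_2-\tfrac38x_3,\qquad f_2=\tfrac12x_1+\tfrac38x_3,\qquad f_3=\tfrac12x_2-\tfrac12x_1.\tag{11}$$
All payoffs lie in $[-1,1]$. Players 1 and 2 play Matching Pennies. Players 2 and 3 both gain by matching each other, and Players 1 and 3 both gain by differing.

We now use the weights $w=(1,1,-\frac34)$. Then $f_i=(w_{i+2}x_{i+2}-w_{i+1}x_{i+1})/2$. With positive weights, this formula gives a family of harmonic games that appears in [14, Appendix A.4.1]; here one weight is negative. We have
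$$\sum_if_i=0,\qquad\sum_iw_ix_if_i=0.\tag{12}$$
In particular, both algorithms conserve $s=r_1+r_2+r_3$.

**Theorem 8.** *Let $0<\epsilon\le1$ and $s_0>0$. There is $R$ such that the following hold in the game (11), for all starting points with $|s|\le s_0$.*

1. *Every MWU trajectory satisfies $\|r^t\|_\infty\le R$ for all large $t$.*
2. *Every OMWU trajectory with $\|r^0\|_\infty\ge R$ satisfies $\|r^t\|_\infty\to\infty$. For every $\delta>0$, the fraction of its first $T$ rounds spent in the extremal domain with threshold $\delta$ tends to one.*

As $s_0$ is arbitrary, every fully-mixed MWU trajectory keeps all its probabilities bounded away from zero.

Volume again explains the sign. With $h_i=1-x_i^2$, the Jacobian determinant of MWU is $1+\epsilon^2C$, where
$$C=\tfrac14h_1h_2-\tfrac3{16}h_3(h_1+h_2).$$
On a plane $s=\text{const}$ with coordinates $(r_1,r_2)$, each product $h_ih_j$ integrates to 4. So $C$ integrates to $-\frac12$: the two coordination edges remove more area than the zero-sum edge creates.

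### 6.1 Proof of Theorem 8

Put $\rho=\|r\|_\infty$ and $E(r)=\sum_iw_i\ln\cosh r_i$. Constants may depend on $\epsilon$ and $s_0$. Since $|r_3|\le|r_1|+|r_2|+s_0$,
$$\rho/4-O(1)\le E\le2\rho.\tag{13}$$
For a time interval $t_1\le t<t_2$ with $t_1\ge\theta$, let $\Lambda_i=\sum_t|x_i^{t+1}-x_i^t|$ and $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$.

**Lemma 9.** *There are $R_0$ and $K_0$ such that, if $\rho^t\ge R_0$ throughout the interval, then*
$$(1-2\theta)\,\big[E(r^{t_2})-E(r^{t_1})\big]\le K_0-\epsilon\Lambda/60.$$
*If $\rho^t\ge R_0$ for all $t\ge t_1$, then $\Lambda\to\infty$ as $t_2\to\infty$.*

**Proof:** Below, $o(\cdot)$ refers to $R_0\to\infty$ and is uniform over trajectories. At a given round, let $m=\min_i|r_i|$ and $\mu=e^{-2m}$. Each $r_i$ moves by at most 3 per round, so $\Delta x_i=O(e^{-2|r_i|})=O(\mu)$.

**Step 1: who is moving.** Call player $i$ *active* if $|r_i|\le m+\rho/4$. For an inactive player, $\Delta x_i=o(\mu)$. We claim that if $i$ is active, then the other two coordinates have opposite signs and absolute values at least $\rho/4-O(1)$.

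Order the coordinates as $|r_a|\le|r_b|\le|r_c|$, and suppose by symmetry that $r_c=\rho$. Then $r_a+r_b=-\rho+O(1)$. It follows that $r_b\le-\rho/2+O(1)$ and $-\rho/2-O(1)\le r_a\le O(1)$. So $c$ is inactive, and the claim holds for $a$. If $b$ is active, then $|r_a|\ge\rho/4-O(1)$. This forces $r_a<0$, and the claim holds for $b$.

Thus the opponents of an active player are within $o(1)$ of opposite pure actions, in the previous, the current and the next round. By (11),
$$f_1=\tfrac18x_3+o(1),\qquad f_2=-\tfrac18x_3+o(1),\qquad f_3=\tfrac12(x_2-x_1)=\pm1+o(1),$$
each formula holding when that player is active. Under either algorithm, an active player has $\Delta r_i=\epsilon f_i+o(1)$.

In particular, the coordinate of least absolute value has $|\Delta x_i|\ge c\mu$ for some $c>0$. So errors of size $o(\mu)$ per round add up to $o(\Lambda)$.

**Step 2: comparing the players.** Step 1 determines the sign of $\Delta x_i$ for each active player. It gives
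$$\Delta\big[x_3(x_1-x_2)\big]=|\Delta x_1|+|\Delta x_2|-2|\Delta x_3|+o(\mu).$$
The left side telescopes, so
$$\Lambda_1+\Lambda_2=2\Lambda_3+o(\Lambda)+O(1).\tag{14}$$

**Step 3: the energy.** Put $b_i^t=\epsilon f_i(x^t)\,(x_i^{t+1}-x_i^t)$ and $v=(\frac18,\frac18,1)$. By Step 1, both $b_i^t$ and $\Delta r_i\Delta x_i$ equal $\epsilon v_i|\Delta x_i|+o(\mu)$.

The trapezoid rule with integral remainder, and the bound $|\tanh''|\le2\tanh'$, give
$$\Big|\,\Delta\ln\cosh r_i-x_i\Delta r_i-\tfrac12\Delta r_i\Delta x_i\,\Big|\le\tfrac14(\Delta r_i)^2|\Delta x_i|=\tfrac14\epsilon^2v_i^2|\Delta x_i|+o(\mu).$$
By (12), the first-order term $\sum_iw_ix_i^t\,\Delta r_i$ is zero for MWU, and equals $-\sum_iw_ib_i^{t-1}$ for OMWU.

We now sum over the interval. Shifting the time index in the last expression costs $O(1)$. Using $\epsilon\le1$, we obtain
$$
\begin{aligned}
(1-2\theta)\big[E(r^{t_2})-E(r^{t_1})\big]&\le\epsilon\sum_i\Big(\frac{w_iv_i}2+\frac{|w_i|v_i^2}4\Big)\Lambda_i+o(\Lambda)+O(1)\\
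&=\epsilon\Big[\frac{17}{256}(\Lambda_1+\Lambda_2)-\frac3{16}\Lambda_3\Big]+o(\Lambda)+O(1).
\end{aligned}
$$
By (14), the right side is $-\frac7{384}\epsilon\Lambda+o(\Lambda)+O(1)$. Since $\frac7{384}>\frac1{60}$, the inequality of the lemma follows.

**Step 4: the play never settles.** Suppose that $\rho^t\ge R_0$ forever and $\Lambda$ stays bounded. Then $x^t$ converges, and $\mu\to0$ by Step 1. So the limit is a pure profile $\sigma$. Eventually $\sigma_ir_i^t>0$, while $\Delta r_i\to\epsilon f_i(\sigma)$. Hence $\sigma_if_i(\sigma)\ge0$ for all $i$. By (11), Player 1's inequality forces $\sigma_1=-\sigma_2$, and Player 2's forces $\sigma_1=\sigma_2$. This is a contradiction. ∎

**Proof of Theorem 8:** For MWU, $E$ is bounded below by (13). So by Lemma 9, a trajectory cannot stay in $\{\rho\ge R_0\}$ forever. Once it has been outside this set, each later excursion into it begins with $\rho\le R_0+1$. During the excursion, $E\le2(R_0+1)+K_0$. By (13), Part 1 follows.

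For OMWU, take $R$ so large that $\rho^0\ge R$ implies $E(r^0)>2R_0+K_0$. By Lemma 9 and induction, $E(r^t)>2R_0$ for all $t$, and so $\rho^t>R_0$. Then $\Lambda\to\infty$. Hence $E(r^t)\to\infty$, and $\rho^t\to\infty$.

It remains to count the non-extremal rounds. Choose $B>0$ with $\tanh B\ge1-2\delta$. In a non-extremal round $t$, some $|r_i^t|<B$. Fix a length $\ell$. If $t$ is large, then during rounds $t-1,\dots,t+\ell$ the other two coordinates keep opposite signs and are as large as we wish. So $r_i$ moves in one direction by at least $\epsilon/10$ per round.

It follows that at most $20B/\epsilon+1$ of the rounds $t,\dots,t+\ell$ are non-extremal. The upper density of non-extremal rounds is therefore at most $(20B/\epsilon+1)/\ell$. Let $\ell\to\infty$. ∎

## A Missing Proof in Section 5

**Proof of Lemma 7:** Let $\mathcal B$ be any closed ball around $0$, small enough that the hypothesis on $D$ holds on $\mathcal B$ and that $\mathcal B\cap M$ is attracted to $0$. This attraction is uniform.

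*Stability.* Suppose there are points $r_n\to0$ whose trajectories first leave $\mathcal B$ at times $t_n$. By continuity, $t_n\to\infty$. Along a diagonal subsequence, $\Psi^{t_n-k}(r_n)$ converges to some $y_k\in\mathcal B$ for each $k\ge1$. As $D$ does not increase along trajectories in $\mathcal B$, and $D(r_n)\to0$, each $y_k$ lies in $M$. Also $\Psi^k(y_k)=\Psi(y_1)$ for all $k$, and this point is not in the interior of $\mathcal B$. This contradicts the uniform attraction of $\mathcal B\cap M$.

*Attraction.* A trajectory that starts near $0$ stays in $\mathcal B$. Its $\omega$-limit set is nonempty, closed and forward invariant, and $D$ is constant on it. Since $D$ strictly decreases off $M$, this set lies in $\mathcal B\cap M$. It therefore contains $0$. By stability, the trajectory converges to $0$. ∎
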